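# THE EXACT NUMBER OF LIMITS IN HIERARCHICAL CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex functions $f_1,\dots,f_k$, bounded on bounded sets, are minimized in order of priority over a bounded convex body in a Hilbert space of dimension $d\in\{2,3,\dots,\infty\}$. A method has access to them through exact local information and proximal steps. Hölder error bounds with unknown constants are assumed at a prescribed set of levels, which omits $r$ of the first $k-1$. We prove that the least number of nested limits with which a method can solve every instance is exactly $\min\{r+1,d-1\}$. The lower bound holds with one $C^\infty$ objective, the others being affine. In particular, no such iterative method produces iterates converging to a solution of every smooth convex two-level problem in $\mathbb R^3$. Likewise, without a constraint qualification, none converges to a least-squares solution of every inconsistent system of convex constraints from subgradient cuts. Over a Euclidean ball, for objectives in a Denjoy–Carleman class, the number of limits is $1$ if the class is quasi-analytic and $\min\{k,d-1\}$ otherwise.

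**Key words.** Baire class, bilevel optimization, error bound, hierarchical minimization, inconsistent constraints, outer approximation, solvability complexity index

**AMS subject classifications.** 90C25, 65K05, 65J05, 90C60, 03E15

## 1. Introduction.

Let $\mathcal X$ be a real Hilbert space of dimension $d$, where $2\le d\le\infty$, let $E\subset\mathcal X$, and let $f_1,\dots,f_k$ and $J$ be real-valued functions on $\mathcal X$. Minimizing the $f_j$ in order of priority produces

$$
S_0=E,\qquad v_j=\inf_{x\in S_{j-1}}f_j(x),\qquad S_j=\{x\in S_{j-1}\mid f_j(x)=v_j\}\quad(1\le j\le k). \tag{1.1}
$$

We are concerned with the program

$$
\text{find } \overline x\in S_k \text{ such that } J(\overline x)=\min_{x\in S_k}J(x), \tag{P}
$$

and with the less demanding program

$$
\text{find } x\in S_k. \tag{F}
$$

The standing assumptions are as follows.

(A1) $E$ is bounded, closed, and convex, with nonempty interior. $J$ is strongly convex and bounded on bounded sets.

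(A2) Each $f_j$ is convex and bounded on bounded sets.

(A3) For every $j$ in a prescribed, possibly empty, set $R\subset\{1,\dots,k-1\}$, there exist $c>0$ and $q\ge1$ such that

$$
(\forall x\in S_{j-1})\quad c\operatorname{dist}(x,S_j)^q\le f_j(x)-v_j. \tag{1.2}
$$

By weak compactness, the sets $S_j$ are nonempty and (P) has a unique solution. The data $E$, $J$, $k$, and $R$ are fixed, and an *instance* is a tuple $(f_1,\dots,f_k)$ satisfying (A2)–(A3). The constants in (1.2) may depend on the instance. The number of missing error bounds is

$$
r=k-1-\operatorname{card}R.
$$

Hierarchies appear as soon as constraints are inconsistent. Combettes [8, section 7.1] replaced an empty feasibility set by the set of minimizers of a proximity function, and proved that outer approximation methods converge strongly to the minimizer of $J$ over that set. This is a problem with $k=1$, a case in which no error bound is needed; see also [2], [21]. His theorem uses exact projections onto the constraint sets, whereas for consistent problems the methods of [8] need only subgradient cuts. If the sets are accessible only through cuts, they constitute a level of their own, and then $k=2$. Ranking the constraints by priority creates further levels [1], [22].

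For $k\ge2$ the known results are of a different nature. When $k=2$ and $d<\infty$, one can obtain $\operatorname{dist}(x_n,S_2)\to0$ without an error bound [7], [20]. Convergence of the iterates themselves, selection by $J$, and the treatment of more levels have required extra hypotheses. These either tie the parameters to the growth of the lower-level functions [3], [7], [15] or bear on the orbit itself [12]. Such hypotheses can be avoided by taking one limit after another [16], but the result is no longer an iterative method in the usual sense. On the negative side, many individual algorithms are known to misbehave on smooth convex functions [5], and zero-respecting first-order methods admit no uniform bound on the work needed to approximate a bilevel optimal value [23]. Neither fact excludes a slow, adaptive method that converges on every instance.

Our aim is to decide whether such a method exists and, when it does not, to count the limits that are needed. We use the following generic scheme, in which every choice is an arbitrary function of the answers already received.

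ALGORITHM 1.1. *A* procedure *computes a point of $\mathcal X$ as follows.*

Step 1. *Either stop and output a point, or choose a* query*: weights $\lambda\in[0,+\infty[^k$ and a proper, lower semicontinuous, strongly convex function $\varphi\colon\mathcal X\to\,]-\infty,+\infty]$.*

Step 2. *Receive as* answer *the minimizer $p$ of $\varphi+\sum_j\lambda_jf_j$ and the germs of $f_1,\dots,f_k$ at $p$.*

Step 3. *Return to Step* 1.

*The procedure must stop after finitely many queries on each instance.*

Taking for $\varphi$ the indicator function of a point gives the values, subgradients, and derivatives of all orders at that point. Other choices give constrained or unconstrained proximal steps. No restriction is placed on memory, running time, or continuity of the rules.

DEFINITION 1.1. *A* method of height $h\ge1$ *is a family of procedures with outputs $(x_{n_1,\dots,n_h})$, indexed by $h$ positive integers. It* solves *a program if, for every instance, all the successive limits in*

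$$
\lim_{n_h\to\infty}\cdots\lim_{n_1\to\infty}x_{n_1,\dots,n_h} \tag{1.3}
$$

*exist and the last one is a solution.*

Ordinary iterative methods are those of height $1$. Our main result, Theorem 5.1, is that the least height of a method that solves (P), or (F), is

$$
\min\{r+1,\ d-1\}. \tag{1.4}
$$

Thus each missing error bound costs exactly one limit until the dimension intervenes. For $d\ge3$, an ordinary convergent method exists if and only if (1.2) is imposed at all of the first $k-1$ levels. In the plane, one limit suffices for any number of levels and no error bound is needed.

Towers of algorithms go back to Doyle and McMullen [9], and the least height is the solvability complexity index of [4], [10]. The link between nested limits and Borel classes is classical [13], and its computational use is developed in [6]. Our hard instances draw on the resisting oracles of [17]. They are also related to the prescription of level sets in [5] and of fixed point sets in [18]. The bound $r+1$ is a variation on known multiscale regularizations [2], [7], [16]. To our knowledge, the lower bound, the bound $d-1$, and the smoothness threshold are new.

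Section 2 collects background material, and section 3 proves the two upper bounds. Section 4 presents the constructions behind the lower bound, which is established in section 5. Section 6 treats bilevel problems and inconsistent constraints. Section 7 deals with randomization and smoothness.

## 2. Preliminaries.

### 2.1. Notation and Borel classes.

The $i$th coordinate function on a Euclidean space is $\xi_i$, and $P_C$ is the projector onto a closed convex set $C$. The Cantor space is $\Omega=\{0,1\}^{\mathbb N}$. The word formed by the first $n$ digits of $\omega\in\Omega$ is $\omega|n$. A word $\sigma$ has length $|\sigma|$, and $[\sigma]$ is the cylinder of its infinite extensions.

The spaces in this subsection are separable and metrizable. The open sets form the family $\Sigma_1$. Complements of $\Sigma_h$ sets form $\Pi_h$, and countable unions of $\Pi_h$ sets form $\Sigma_{h+1}$. Each $\Sigma_h$ is stable under countable unions and finite intersections, and $\Sigma_h\cup\Pi_h\subset\Sigma_{h+1}$. A map is *of class $h$* if preimages of open sets are in $\Sigma_{h+1}$, so that class $0$ means continuous. We use the following standard facts [13, sections 22 and 24], [14, section 31].

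(B1) A pointwise limit of maps of class $h$ is of class $h+1$, and a uniform limit is of class $h$. Every $\mathbb R^m$-valued map of class $h+1$ is a pointwise limit of maps of class $h$.

(B2) A finite tuple of maps of class $h$ is of class $h$. The composition of maps of classes $h$ and $h'$ is of class $h+h'$.

(B3) A map is of class $h$ if its domain is covered by countably many $\Sigma_{h+1}$ sets on each of which it is of class $h$.

Give the nonempty closed subsets of a compact metric space the Hausdorff metric. A map $C$ with such values is *upper semicontinuous* (usc) if its graph is closed.

(B4) A usc map is of class $1$. If $C$ is continuous and $f$ is jointly continuous, then $t\mapsto\operatorname{Argmin}_{C(t)}f(t,\cdot)$ is usc.

For the first assertion, note that if $U$ is open, then $\{t\mid C(t)\subset U\}$ is open and $\{t\mid C(t)\cap U\ne\varnothing\}$ is a countable union of closed sets. The second is Berge's maximum theorem.

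The next lemma is also classical.

LEMMA 2.1. *For every $h\ge1$ there exist disjoint $\Sigma_{h+1}$ sets $B_0,B_1\subset\Omega$ such that no real-valued function of class $h$ on $\Omega$ equals $0$ on $B_0$ and $1$ on $B_1$.*

*Proof.* Universal sets exist [13, Thm. 22.3], and $\Omega$ is homeomorphic to $\Omega^2$. Hence there are $\Sigma_{h+1}$ sets $U_0,U_1\subset\Omega^2$ such that every pair of $\Sigma_{h+1}$ subsets of $\Omega$ is the pair of their sections at some point. Put $D_i=\{\omega\mid(\omega,\omega)\in U_i\}$. The reduction property [13, Thm. 22.16] provides disjoint $\Sigma_{h+1}$ sets $B_i\subset D_i$ with $B_0\cup B_1=D_0\cup D_1$.

Let $\gamma$ be of class $h$, and choose $\omega$ at which the sections of $U_0$ and $U_1$ are $\{\gamma>0\}$ and $\{\gamma<1\}$. These sets cover $\Omega$, so $\omega\in B_0\cup B_1$. If $\omega\in B_0$, then $\gamma(\omega)>0$. If $\omega\in B_1$, then $\gamma(\omega)<1$. ∎

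### 2.2. Smoothness classes.

Let $M=(M_n)_{n\ge0}$ be a positive sequence with $M_0=1$ and $M_n^2\le M_{n-1}M_{n+1}$. The Denjoy–Carleman class $C^M$ consists of the $C^\infty$ functions $f$ on a Euclidean space such that, on each compact set, $|\partial^\beta f|\le c^{|\beta|+1}M_{|\beta|}$ for some $c$ and all $\beta$. It contains the affine functions and is stable under affine substitutions. Consider the condition

$$
\sum_{n\ge1}M_{n-1}/M_n<+\infty. \tag{2.1}
$$

If (2.1) fails, the class is *quasi-analytic*: a $C^M$ function on $\mathbb R$ whose Taylor series at one point is zero vanishes identically [11, Thm. 1.3.8]. This is the case for $M_n=n!$, which gives the real analytic functions. The sequence $M_n=(n!)^2$ satisfies (2.1). We write $\|u\|_M=\sup_\beta\|\partial^\beta u\|_\infty/M_{|\beta|}$.

LEMMA 2.2. *Under* (2.1)*, every neighborhood of $0$ in $\mathbb R^m$ contains the support of a compactly supported $C^\infty$ function $\varrho\ge0$ with $\int\varrho=1$ and $\|\varrho\|_M<+\infty$.*

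*Proof.* For every nonincreasing summable sequence $(a_n)_{n\ge0}$ of positive numbers, there is a smooth probability density $u$ supported in $[0,\sum a_n]$ with $|u^{(n)}|\le2^n/(a_0\cdots a_n)$ [11, Thm. 1.3.5]. Take $a_0=\eta$ and $a_n=\min\{\eta,2M_{n-1}/M_n\}$. Then $\sum a_n\to0$ as $\eta\downarrow0$. For fixed $\eta$, we have $a_n=2M_{n-1}/M_n$ for all large $n$, so $\|u\|_M<+\infty$. Since $M_iM_j\le M_{i+j}$, the $m$-fold tensor product of $u$ has the required properties. ∎

## 3. Convergence analysis.

### 3.1. A method of height $r+1$.

Let $j_1<\dots<j_{r+1}=k$ be the elements of $\{1,\dots,k\}\smallsetminus R$, and put $j_0=0$.

ALGORITHM 3.1. *Fix $z_0\in E$. The point $x_{n_1,\dots,n_{r+1}}$ is computed as follows.*

Step 1. *For $1\le i\le r+1$ and $j_{i-1}<j\le j_i$, set $\varepsilon_j=\exp(-n_i^{\,j_i-j+1})$.*

Step 2. *Set $G_{k+1}=J$ and $G_j=f_j+\varepsilon_jG_{j+1}$ for $j=k,\dots,1$.*

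Step 3. *Set $N=\lceil\exp(n_1^{k+1})\rceil$ and $z_{l+1}=P_E(z_l-s_l/\sqrt N)$, where $s_l\in\partial G_1(z_l)$. Output the mean of $z_0,\dots,z_{N-1}$.*

THEOREM 3.1. *Algorithm* 3.1 *solves* (P)*, all the limits being strong.*

*Proof.* Let $D$ be the diameter of $E$. Since $\varepsilon_j\le1$, the functions $G_j$ have a common Lipschitz constant $L$ on a neighborhood of $E$, independent of the indices $n_i$. If $\mu$ is a strong convexity modulus of $J$, then $G_j$ has modulus $\mu_j=\mu\varepsilon_j\cdots\varepsilon_k$, with $\mu_{k+1}=\mu$. Let $y_j$ minimize $G_j$ over $S_{j-1}$, so that $y_{k+1}=\overline x$.

Since $y_{j+1}\in S_j\subset S_{j-1}$, we have $\mu_j\|y_{j+1}-y_j\|^2/2\le G_j(y_{j+1})-G_j(y_j)$. Division by $\varepsilon_j$ gives

$$
\frac{\mu_{j+1}}2\|y_{j+1}-y_j\|^2+\frac{f_j(y_j)-v_j}{\varepsilon_j}
\le G_{j+1}(y_{j+1})-G_{j+1}(y_j)\le L\operatorname{dist}(y_j,S_j). \tag{3.1}
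$$

The last inequality holds because $G_{j+1}(y_{j+1})\le G_{j+1}(P_{S_j}y_j)$. In particular, $f_j(y_j)-v_j\le LD\varepsilon_j$.

Fix $n_{i+1},\dots,n_{r+1}$ and let $n_i\to\infty$. If $j_{i-1}<j<j_i$, then $j\in R$, and (1.2) and (3.1) yield

$$
\|y_{j+1}-y_j\|^2\le 2L(LD\varepsilon_j/c)^{1/q}/\mu_{j+1}\to0.
$$

Indeed, $-\log\varepsilon_j=n_i^{j_i-j+1}$, whereas $-\log\mu_{j+1}=O(n_i^{j_i-j})$.

If $j=j_i$, then $G_{j+1}$, $\mu_{j+1}$, and $y_{j+1}$ do not depend on $n_i$. Every weak cluster point of $y_j$ lies in $S_j$, so $\liminf G_{j+1}(y_j)\ge G_{j+1}(y_{j+1})$. The first inequality in (3.1) then gives $y_j\to y_{j+1}$. Altogether,

$$
\lim_{n_i\to\infty}y_{j_{i-1}+1}=y_{j_i+1}\qquad(1\le i\le r+1). \tag{3.2}
$$

Finally, we have

$$
\|z_{l+1}-y_1\|^2\le\|z_l-y_1\|^2-2\big(G_1(z_l)-G_1(y_1)\big)/\sqrt N+L^2/N.
$$

Summing over $l$ and using strong convexity shows that the output $x$ satisfies $\|x-y_1\|^2\le(D^2+L^2)/(\mu_1\sqrt N)$. This tends to $0$ as $n_1\to\infty$, because $-\log\mu_1=O(n_1^k)$. The result follows from (3.2). ∎

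### 3.2. A method of height $d-1$.

Here $\mathcal X=\mathbb R^d$. Let $\mathcal K$ be the space of nonempty compact convex subsets of $E$. Let $\mathcal F$ be the space of real-valued convex functions on $\mathbb R^d$, with the topology of locally uniform convergence. The idea is that a level costs a limit only if it lowers the dimension of the solution set.

PROPOSITION 3.1. *Let $T$ be separable and metrizable, and let $1\le m\le d$. Suppose that $C_0\colon T\to\mathcal K$ is usc with $\dim C_0(t)\le m$ for all $t$, and that the maps $t\mapsto f_{j,t}\in\mathcal F$, $1\le j\le l$, are continuous. Set $C_j(t)=\operatorname{Argmin}_{C_{j-1}(t)}f_{j,t}$. Then $C_l$ is of class $m$, whatever the value of $l\ge0$.*

*Proof.* Let $a=(\pi,\Delta)$ range over the countably many pairs formed by a coordinate projection $\pi\colon\mathbb R^d\to\mathbb R^m$ and a closed ball $\Delta\subset\mathbb R^m$ with rational center $y_a$ and positive rational radius. For $0\le j\le l$, define

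$$
T_{j,a}=\{t\in T\mid\Delta\subset\pi C_0(t),\text{ and each of }f_{1,t},\dots,f_{j,t}\text{ is constant on }C_0(t)\cap\pi^{-1}\Delta\}.
$$

The set $T_{0,a}$ is closed because $C_0$ is usc. For $t\in T_{0,a}$, the bound on the dimension makes $\pi$ a bijection from the affine hull of $C_0(t)$ onto $\mathbb R^m$. Call its inverse $z(t,\cdot)$. For $y\in\Delta$, the map $z(\cdot,y)$ has closed graph and values in the compact set $E$, so it is continuous. As $z(t,\cdot)$ is affine, $z$ is continuous on $T_{0,a}\times\mathbb R^m$. Hence every $T_{j,a}$ is closed.

A local minimizer of a convex function is global. For $t\in T_{j,a}$, each point of $z(t,\Delta)$ therefore minimizes all of $f_{1,t},\dots,f_{j,t}$ over $C_0(t)$, and

$$
C_j(t)=\{x\in C_0(t)\mid f_{i,t}(x)\le f_{i,t}(z(t,y_a))\text{ for }1\le i\le j\}.
$$

Thus $C_j$ is usc on $T_{j,a}$, and its values there have dimension $m$. Conversely, suppose that $\dim C_j(t)=m$. Choosing $\pi$ injective on the affine hull of $C_j(t)$ and $\Delta\subset\pi C_j(t)$, we get $t\in T_{j,a}$. Consequently,

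$$
T_j:=\{t\mid\dim C_j(t)=m\}=\bigcup_aT_{j,a}\in\Sigma_2. \tag{3.3}
$$

We now argue by induction on $m$.

Suppose that $m=1$, and take $b$ with $\pi E\subset[-b,b]$. On $T_{0,a}$, write $\pi C_j(t)=[u_j(t),w_j(t)]$, and let $[\alpha_j(t),\beta_j(t)]$ be the set of minimizers of $f_{j,t}(z(t,\cdot))$ over $[-b,b]$. By (B4), the functions $u_0,w_0,\alpha_j,\beta_j$ are of class $1$. Convexity gives

$$
u_j=\operatorname{median}(u_{j-1},\alpha_j,w_{j-1}),\qquad w_j=\operatorname{median}(u_{j-1},\beta_j,w_{j-1}).
$$

Since the median is continuous, $C_l$ is of class $1$ on $T_{0,a}$.

For $\varepsilon>0$, consider the map equal to $C_0$ on the open set $\{\operatorname{diam}C_0<\varepsilon\}$ and to $C_l$ on its complement. That complement is closed and is covered by the sets $T_{0,a}$. By (B3), this map is of class $1$. It lies uniformly within $\varepsilon$ of $C_l$, so $C_l$ is of class $1$ by (B1).

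Now suppose that $m\ge2$. The space $T$ is covered by the sets

$$
T\smallsetminus T_0,\qquad T_{l,a},\qquad T_{j,a}\smallsetminus T_{j+1}\quad(0\le j<l).
$$

By (3.3), they belong to $\Pi_2\subset\Sigma_{m+1}$. On the first set, the induction hypothesis applies directly. On a set of the second kind, $C_l$ is usc.

On a set of the third kind, the map $t\mapsto(t,C_j(t))$ is of class $1$. Let $T'\subset T\times\mathcal K$ be its range. As a function on $T'$, $C_j$ is continuous. Hence $C_{j+1}$ is usc on $T'$, and its values have dimension at most $m-1$. By the induction hypothesis, $C_l$ is of class $m-1$ on $T'$. By (B2), it is of class $m$ as a function of $t$. An application of (B3) completes the proof. ∎

Exact comparisons of function values save one more limit.

THEOREM 3.2. *If $2\le d<\infty$, then* (P) *is solved by a method of height $d-1$ that uses only values of the $f_j$. Assumption* (A3) *is not needed.*

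*Proof.* Consider the following countably many integer-valued tests on $T=\mathcal F^k$, where $p,p'\in\mathbb Q^d$, $n\ge1$, and $1\le j\le k$: the number $\lfloor nf_j(p)\rfloor$, and the truth value of $f_j(p)=f_j(p')$. They separate the points of $T$ and identify it with a subspace of $\mathbb Z^{\mathbb N}$, whose topology we adopt. Each coordinate map $T\to\mathcal F$ is continuous, since pointwise convergence of finite convex functions on a dense set is locally uniform [19, Thm. 10.8].

Let $\Delta\subset E$ be a $d$-simplex with rational vertices and barycenter $p_\Delta$. Let $T_{j,\Delta}$ be the set of tuples for which each of $f_1,\dots,f_j$ is constant on $\Delta$. A convex function is constant on $\Delta$ if and only if it takes a common value at the vertices and at $p_\Delta$. Hence $T_{j,\Delta}$ is open and closed. Moreover, the set

$$
T_j:=\{\dim S_j=d\}=\bigcup_\Delta T_{j,\Delta}
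$$

is open, and $T_0=T$.

On $T_{j,\Delta}$ we have $S_j=\{x\in E\mid f_i(x)=f_i(p_\Delta)\text{ for }i\le j\}$, so $S_j$ is usc there. Rational points are dense in $S_j$, and the membership in $S_j$ of a given rational point of $E$ is decided by finitely many tests. Thus $S_j$ is also lower semicontinuous, and hence continuous, on $T_{j,\Delta}$.

For $j<k$, it follows that on the closed set $T_{j,\Delta}\smallsetminus T_{j+1}$ the map $S_{j+1}$ is usc, with values of dimension at most $d-1$. By Proposition 3.1, $S_k$ is of class $d-1$ on that set. These sets and the sets $T_{k,\Delta}$ cover $T$, so $S_k$ is of class $d-1$ by (B3). The minimizer of $J$ over a member of $\mathcal K$ depends continuously on that member. Hence $\overline x$ is of class $d-1$.

By (B1), $\overline x$ is an iterated limit of continuous maps $\gamma_{n_1,\dots,n_{d-1}}\colon T\to\mathbb R^d$. To each of them we attach a procedure. It performs the tests in order until the map has oscillation at most $1/n_1$ on the set of tuples consistent with the results. It then outputs the value of the map at one such tuple. By continuity the procedure stops, and its error disappears in the innermost limit. ∎

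### 3.3. Comments.

Neither method is proposed for numerical use, and Theorem 3.2 is an existence statement. For each fixed instance, a diagonal argument extracts from Algorithm 3.1 a single sequence converging to $\overline x$. Section 5 shows that, when $r\ge1$ and $d\ge3$, no rule based on the answers received can make this extraction for all instances.

## 4. Instance construction schemes.

### 4.1. Lifting.

We first show that minimizing one coordinate can raise by one the Borel complexity of a family of convex sets.

DEFINITION 4.1. *A family $(C(\omega))_{\omega\in\Omega}$ of nonempty subsets of $[0,1]^m$ is* of type $h$ *if there exist affine functions $(\ell_i)_{i\ge1}$ and $\Sigma_h$ subsets $(U_i)_{i\ge1}$ of $\Omega$ such that*

$$
C(\omega)=\{x\in[0,1]^m\mid\ell_i(x)\le0\text{ for every }i\text{ with }\omega\in U_i\}. \tag{4.1}
$$

PROPOSITION 4.1. *Let $h\ge1$, and let $C$ be a family of type $h+1$ in $[0,1]^m$. Then there exist a family $\widetilde C$ of type $h$ in $[0,1]^{m+1}$ and numbers $t(\omega)$ such that*

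$$
(\forall\omega\in\Omega)\quad\operatorname{Argmin}_{\widetilde C(\omega)}\xi_{m+1}=C(\omega)\times\{t(\omega)\}. \tag{4.2}
$$

*Proof.* Split each $U_i$ into countably many $\Pi_h$ sets and repeat $\ell_i$ accordingly. After rescaling the $\ell_i$, we may assume that (4.1) holds with $U_i\in\Pi_h$ and $\ell_i\le1$ on the cube. Set

$$
t(\omega)=\sum_{i:\ \omega\notin U_i}2^{-i},\qquad
\theta_\omega(x)=t(\omega)+\sum_{i:\ \omega\in U_i}2^{-i}\max\{\ell_i(x),0\}.
$$

The function $\theta_\omega$ maps $[0,1]^m$ into $[0,1]$. Since $C(\omega)\neq\varnothing$, its minimum is $t(\omega)$, attained exactly on $C(\omega)$. Thus (4.2) holds for

$$
\widetilde C(\omega)=\{(x,s)\in[0,1]^{m+1}\mid\theta_\omega(x)\le s\}.
$$

It remains to determine the type. On the cube, $\theta_\omega$ is the supremum of the affine functions

$$
\sum_{i\in I}2^{-i}\ell_i+\sum_{i\in I'}2^{-i}, \tag{4.3}
$$

where $I$ and $I'$ are disjoint finite sets such that $\omega\notin\bigcup_{i\in I'}U_i$. Indeed, each of them minorizes $\theta_\omega$ because $\ell_i\le1$. At a given $x$, the value $\theta_\omega(x)$ is approached by taking

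$$
I=\{i\le n\mid\omega\in U_i,\ \ell_i(x)>0\},\qquad I'=\{i\le n\mid\omega\notin U_i\}.
$$

There are countably many pairs $(I,I')$, and each condition $\omega\notin\bigcup_{i\in I'}U_i$ defines a $\Sigma_h$ set. Hence $\widetilde C$ is of type $h$. ∎

### 4.2. Concealment.

Next, we realize a family of type $1$ by the minimizers of smooth convex functions. Away from the minimizers, the germs of these functions will depend on finitely many digits of $\omega$. Fix a sequence $M$ satisfying (2.1).

PROPOSITION 4.2. *Let $C$ be a family of type $1$ in $[0,1]^m$. Then there exist an injection $s\colon\Omega\to[0,1]$ and convex functions $g_\omega\ge0$ on $\mathbb R^{m+1}$ with the following properties.*

(i) *$g_\omega\in C^M$, $\nabla g_\omega$ is $1$-Lipschitz, and $\omega\mapsto g_\omega$ is continuous for uniform convergence.*

(ii) *The zero set of $g_\omega$ is $A_\omega=C(\omega)\times\{s(\omega)\}$.*

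(iii) *If $x\notin A_\omega$, there exist $n$ and a neighborhood of $x$ on which $g_\zeta=g_\omega$ for every $\zeta\in[\omega|n]$.*

*Proof.* For a word $\sigma$, let $I_\sigma$ be the corresponding closed interval in the construction of the middle-thirds Cantor set. Let $s(\omega)$ be the point common to the intervals $I_{\omega|n}$. With the notation of (4.1), put

$$
Q_\sigma=\{x\in[0,1]^m\mid\ell_i(x)\le0\text{ whenever }[\sigma]\subset U_i\}\times I_\sigma,\qquad
V_\sigma=\{x\mid\operatorname{dist}(x,Q_\sigma)<2^{-|\sigma|}\}.
$$

The sets $Q_\sigma$ are nonempty, compact, and convex. Both $Q_\sigma$ and $V_\sigma$ decrease when $\sigma$ is extended. Since the $U_i$ are open,

$$
\bigcap_nQ_{\omega|n}=\bigcap_n\overline{V_{\omega|n}}=A_\omega. \tag{4.4}
$$

Call a convex $C^\infty$ function $g\ge0$ *adapted to $\sigma$* if it vanishes on a neighborhood of $Q_\sigma$, its zero set lies in $V_\sigma$, and its Hessian is positive definite wherever $g>0$.

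We first exhibit such a function. Every point outside $Q_\sigma$ lies outside some closed ball that contains $Q_\sigma$ in its interior. By compactness, finitely many such balls, with centers $a_l$ and radii $\rho_l$, have an intersection $W$ contained in $V_\sigma$. Put

$$
\psi_\sigma(x)=\sum_l\max\{0,\|x-a_l\|^2-\rho_l^2\}.
$$

This convex function vanishes exactly on $W$, and its distributional Hessian dominates $2\,\mathrm{Id}$ outside $W$. For $\varrho$ as in Lemma 2.2, we therefore have

$$
\nabla^2(\varrho*\psi_\sigma)\succeq2\,(\varrho*1_{\mathbb R^{m+1}\smallsetminus W})\,\mathrm{Id}.
$$

The scalar factor on the right is positive wherever $\varrho*\psi_\sigma$ is. Hence $\varrho*\psi_\sigma$ is adapted to $\sigma$ whenever the support of $\varrho$ is small enough.

We now construct functions $g_\sigma$ adapted to $\sigma$ such that, whenever $\tau$ extends $\sigma$ by one digit,

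$$
g_\tau\ge g_\sigma,\qquad\operatorname{supp}(g_\tau-g_\sigma)\subset V_\sigma,\qquad\|g_\tau-g_\sigma\|_M\le2^{-|\sigma|}. \tag{4.5}
$$

For the empty word, take $g_\varnothing=\varrho*\psi_\varnothing$. This function is in $C^M$, and its Hessian is bounded because it is quadratic outside a compact set.

Suppose that $g_\sigma$ has been constructed, and let $Z$ be its zero set. Choose a compact neighborhood $K\subset V_\sigma$ of $Z$, and put $u=\varrho*(1_K\psi_\tau)$. Then $u\ge0$ and $\|u\|_M<+\infty$. Take the support of $\varrho$ so small that $\varrho*\psi_\tau$ is adapted to $\tau$, that $\operatorname{supp}u\subset V_\sigma$, and that $u=\varrho*\psi_\tau$ on an open set $O\supset Z$. Set $g_\tau=g_\sigma+\eta u$ with $\eta>0$.

On $O$, the Hessians of both summands are positive semidefinite, and one of them is definite wherever $g_\tau>0$. On the compact set $\operatorname{supp}u\smallsetminus O$, the Hessian of $g_\sigma$ is uniformly positive definite, so that of $g_\tau$ is positive definite for small $\eta$. Near every other point, $g_\tau=g_\sigma$. Thus $g_\tau$ is convex. Its zero set is $Z\cap\{\varrho*\psi_\tau=0\}$, which is a neighborhood of $Q_\tau$ contained in $V_\tau$. Hence $g_\tau$ is adapted to $\tau$, and (4.5) holds for small $\eta$.

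Define $g_\omega=\lim_ng_{\omega|n}$. By (4.5), $\|g_\omega-g_{\omega|n}\|_M\le2^{1-n}$. This gives (i), after all the functions are multiplied by one positive constant. The sequence $(g_{\omega|n})$ increases, so the zero set of $g_\omega$ is the intersection of their zero sets, and (4.4) gives (ii). Finally, if $x\notin A_\omega$, choose $n$ with $x\notin\overline{V_{\omega|n}}$. By (4.5), $g_\zeta=g_{\omega|n}$ outside $V_{\omega|n}$ for every $\zeta\in[\omega|n]$. This proves (iii). ∎

## 5. The number of limits.

Fix an integer $h$ with $1\le h\le\min\{r,d-2\}$. Identify $\omega\in\Omega$ with the pair $(\omega',\omega'')\in\Omega^2$ of its even- and odd-indexed digits. With $B_0$ and $B_1$ from Lemma 2.1, set

$$
C(\omega)=\begin{cases}\{0\}&\text{if }\omega'\in B_0,\\ \{1\}&\text{if }\omega'\in B_1,\\ [0,1]&\text{otherwise.}\end{cases} \tag{5.1}
$$

This is a family of type $h+1$ in $[0,1]$, defined by the affine functions $x$ and $1-x$. Apply Proposition 4.1 $h$ times and then Proposition 4.2. We obtain functions $g_\omega$ on $\mathbb R^{h+2}$ whose zero sets $A_\omega\subset[0,1]^{h+2}$ are pairwise disjoint. Successive minimization of

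$$
g_\omega,\ \xi_{h+1},\ \xi_h,\ \dots,\ \xi_2 \tag{5.2}
$$

leaves a set of the form $C(\omega)\times\{b(\omega)\}$, with $b(\omega)\in\mathbb R^{h+1}$.

Let $e_1,\dots,e_{h+2}$ be orthonormal in $\mathcal X$, and put $\pi x=(\langle x,e_i\rangle)_{i\le h+2}$. Translations and dilations preserve our setting, so we may assume that $E$ contains the unit cube spanned by these vectors. *Instance $\omega$* is obtained by placing the $h+1$ functions (5.2), composed with $\pi$, at the levels $j_1<\dots<j_{h+1}$ of section 3.1, and the zero function at all other levels. The objectives at the levels in $R$ are zero, so (A3) holds. Moreover,

$$
S_k=E\cap\pi^{-1}\big(C(\omega)\times\{b(\omega)\}\big). \tag{5.3}
$$

Although a procedure may use discontinuous rules, its output is continuous at all but countably many of these instances.

PROPOSITION 5.1. *For every procedure there is a countable set $\mathcal N\subset\Omega$ such that the output, as a function of $\omega$, is constant on a neighborhood of each point of $\Omega\smallsetminus\mathcal N$.*

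*Proof.* To a query $(\lambda,\varphi)$ attach the minimizer $z$ of $\varphi+\sum_{j\ne j_1}\lambda_jf_j$. This point depends on the query but not on $\omega$. Call the query *safe for $\omega$* if $\pi z\notin A_\omega$.

Let $p$ be the point returned by a safe query on instance $\omega$. If $\pi p\in A_\omega$, then $\nabla g_\omega(\pi p)=0$ and the optimality condition gives $p=z$, which is impossible. Hence $\pi p\notin A_\omega$. By Proposition 4.2(iii), all instances in some cylinder containing $\omega$ agree near $p$. Since local minimizers are global, they all return the same answer.

By induction, if the first $l$ queries made on instance $\omega$ are safe, then the first $l$ answers are constant on a cylinder $[\sigma]$ containing $\omega$. So is the next action of the procedure. In particular, if all the queries are safe, the output is constant near $\omega$.

Let $\mathcal N$ be the set of the remaining $\omega$. For such an $\omega$, let query $l+1$ be the first unsafe one, and take $\sigma$ as above. The pair $(l,\sigma)$ determines this query, and hence its point $z$. It therefore determines $\omega$, because $\pi z\in A_\omega$ and the sets $A_\omega$ are disjoint. There are countably many such pairs. ∎

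PROPOSITION 5.2. *There is no family of procedures, indexed by $\boldsymbol n=(n_1,\dots,n_h)$, such that for every $\omega$ the iterated limit of $\langle x_{\boldsymbol n}(\omega),e_1\rangle$ exists and belongs to $C(\omega)$.*

*Proof.* Suppose that there is one. The union of the exceptional sets of its procedures is countable. We can therefore fix $\omega''$ such that no point $(\omega',\omega'')$ is exceptional. Each function $\omega'\mapsto\langle x_{\boldsymbol n}(\omega',\omega''),e_1\rangle$ is then continuous on $\Omega$. By (B1), their iterated limit is of class $h$. By (5.1), it equals $0$ on $B_0$ and $1$ on $B_1$. This contradicts Lemma 2.1. ∎

We can now prove the main result.

THEOREM 5.1. *Under* (A1)–(A3)*, the least height of a method that solves* (P) *and the least height of a method that solves* (F) *are both equal to $\min\{r+1,d-1\}$. More precisely:*

(i) *This height is attained with strong limits, using only values and subgradients.*

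(ii) *No smaller height suffices, even with weak limits, and even on instances in which one objective is $C^\infty$ with a $1$-Lipschitz gradient and the others are fixed affine functions.*

*Proof.* A method that solves (P) also solves (F), so (i) follows from Theorems 3.1 and 3.2. For (ii), let $1\le h\le\min\{r,d-2\}$. By (5.3) and the weak continuity of $\langle\cdot,e_1\rangle$, a method of height $h$ that solved (F) on all the instances $\omega$ would contradict Proposition 5.2. ∎

## 6. Examples.

In the two examples below, $h=1$, $\mathcal X=\mathbb R^3$, and an *iterative method* is a method of height $1$.

The construction has a simple interpretation in this case. The set $A_\omega$ is a possibly degenerate trapezoid in the hidden plane $\xi_3=s(\omega)$. Safe queries give only outer approximations to it. At any time, either of its two lower corners may still turn out to be slightly higher than it seemed. The minimizer of the height $\xi_2$ then jumps from one corner to the other.

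### 6.1. Bilevel and three-level problems.

Let $\mathcal G$ be the class of convex $C^\infty$ functions $g\ge0$ on $\mathbb R^3$ that have a $1$-Lipschitz gradient and whose zero set is a nonempty subset of $E=[0,1]^3$.

EXAMPLE 6.1. *Let $f_1=g\in\mathcal G$, $f_2=\xi_2$, and $J=\|\cdot\|^2/2$. For every iterative method:*

(i) *there exists $g\in\mathcal G$ for which $(x_n)$ does not converge to a point of $S_2$;*

(ii) *there exists $g\in\mathcal G$ for which $\limsup_n\|x_n-\overline x\|\ge1/2$.*

*Proof.* Assertion (i) follows from Proposition 5.2. For (ii), note that on instance $\omega$ we have $\xi_1(\overline x)=\min C(\omega)\in\{0,1\}$. If (ii) failed, rounding $\xi_1(x_n)$ to the nearer of $0$ and $1$ would give a sequence converging to $\xi_1(\overline x)$ for every $\omega$. This again contradicts Proposition 5.2. ∎

By (i), the conclusion $\operatorname{dist}(x_n,S_2)\to0$ of [7], [20] cannot be upgraded to convergence on all of $\mathcal G$, whichever iterative method is used. Regarding $J$ as a third level, (ii) shows that with three levels even the distance to the solution set cannot always be driven to zero.

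The operator $\mathrm{Id}-\nabla g$ is firmly nonexpansive, and its fixed point set is $S_1$. The same obstruction therefore applies to hierarchical fixed point problems of the kind studied in [12], [15], when the operator is known only through its values.

### 6.2. Inconsistent constraints.

Given constraint sets $K_i=\{g_i\le0\}$, $1\le i\le m$, and positive weights $w_i$ summing to $1$, the proximity function of [8, section 7.1] is

$$
\Phi=\frac12\sum_{i=1}^mw_i\operatorname{dist}(\cdot,K_i)^2.
$$

The next example shows that the exact projections in [8, Thm. 7.1] cannot in general be replaced by the cuts of [8, Examples 4.2 and 4.3], however these are selected, aggregated, or stored.

EXAMPLE 6.2. *Let $K_1=\{g\le0\}$ with $g\in\mathcal G$, let $K_2=\{\xi_2\le-1\}$, and let $w_1=w_2=1/2$. No iterative method that accesses $g$ as in Algorithm* 1.1 *converges to a minimizer of $\Phi$ for every $g\in\mathcal G$.*

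*Proof.* Let $\delta$ be the distance between $K_1$ and $K_2$. Since $\operatorname{dist}(x,K_1)+\operatorname{dist}(x,K_2)\ge\delta$, the minimizers of $\Phi$ are the midpoints of the closest pairs $(a,b)\in K_1\times K_2$. In such a pair, $a$ minimizes $\xi_2$ over $K_1$ and $a-b$ is parallel to $e_2$. For $g=g_\omega$, the first coordinate of every minimizer of $\Phi$ thus lies in $C(\omega)$. Proposition 5.2 applies. ∎

Here the inequality $g\le0$ has no Slater point, and the situation changes if each inequality has one. Let the $g_i$ be convex and bounded on bounded sets, let $J$ be as in (A1), and suppose that $\widetilde x$ minimizes $J$ over $\operatorname{Argmin}\Phi$. Suppose that a closed ball $B$ is known that contains $\widetilde x$, the points $P_{K_i}\widetilde x$, and points $a_i$ with $g_i(a_i)<0$. On $B^{m+1}$, in the variables $(x,y_1,\dots,y_m)$, take

$$
f_1=\sum_i\max\{g_i(y_i),0\},\qquad f_2=\sum_iw_i\|x-y_i\|^2,
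$$

and the strongly convex final objective $J(x)+f_2$. The first component of the solution is $\widetilde x$. Moving each $y_i$ toward $a_i$ shows that (1.2) holds at level $1$ with $q=1$. Hence $r=0$, and Theorem 3.1 gives a strongly convergent method of height $1$.

## 7. Further results.

### 7.1. Randomized methods.

A *randomized method of height $h$* is a family of methods of height $h$ indexed by a seed $u$ in a probability space. We require each output to be jointly measurable in the seed and the instance. Instances carry the Borel structure of uniform convergence on bounded sets.

THEOREM 7.1. *If $1\le h<\min\{r+1,d-1\}$, no randomized method of height $h$ solves* (F) *with probability one on each instance.*

*Proof.* Suppose that one does, and apply it to the instances of section 5. Let $\nu$ be the fair coin-tossing measure on $\Omega$, and set

$$
\gamma_{\boldsymbol n}(\omega')=\mathbb E\int_\Omega P_{[0,1]}\big\langle x_{\boldsymbol n}(u,\omega',\omega''),e_1\big\rangle\,\nu(d\omega'').
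$$

For each $u$, Proposition 5.1 shows that the integrand is continuous in $\omega'$ for all but countably many $\omega''$. By dominated convergence, $\gamma_{\boldsymbol n}$ is continuous.

For each $\omega'$, Fubini's theorem shows that the successive limits of the integrand exist for almost every $(u,\omega'')$. The last limit is almost everywhere $0$ if $\omega'\in B_0$, and $1$ if $\omega'\in B_1$. By dominated convergence again, the iterated limit of $\gamma_{\boldsymbol n}$ exists on $\Omega$ and takes these values on $B_0$ and $B_1$. It is of class $h$, contrary to Lemma 2.1. ∎

### 7.2. The smoothness threshold.

Infinite differentiability does not reduce the number of limits. Among the Denjoy–Carleman classes, the reduction occurs exactly at quasi-analyticity.

THEOREM 7.2. *Let $2\le d<\infty$, let $E$ be a closed ball, let $R=\varnothing$, and let $M$ be as in section* 2.2*. Restrict the instances to those with $f_1,\dots,f_k\in C^M$. The least height of a method that solves* (P)*, or* (F)*, is $\min\{k,d-1\}$ if* (2.1) *holds, and $1$ otherwise.*

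*Proof.* If (2.1) holds, the instances of section 5 can be taken in $C^M$, and the proof of Theorem 5.1 applies with $r=k-1$.

Suppose that (2.1) fails. We show by induction that each $S_j$ is the intersection of $E$ with an affine subspace and that (1.2) holds at level $j$. Theorem 3.1, used with $R=\{1,\dots,k-1\}$, then gives a method of height $1$.

There is nothing to prove if $S_{j-1}$ is a singleton. Otherwise it is a ball of radius $\rho>0$ in an affine subspace $V$, and we take its center as origin. Let $f$ be the restriction of $f_j$ to $V$, and let $z\in S_j$.

If $\nabla f(z)\ne0$, then $\|z\|=\rho$ and $\nabla f(z)=-\lambda z$ with $\lambda>0$. For $x\in S_{j-1}$,

$$
f(x)-f(z)\ge\lambda\langle z,z-x\rangle\ge\lambda\|x-z\|^2/2.
$$

Thus $S_j=\{z\}$ and (1.2) holds.

If $\nabla f(z)=0$, let $W$ be the set of minimizers of $f$ over $V$. By quasi-analyticity, $W$ contains the line through any two of its points. Hence $W$ is affine and $S_j=E\cap W$. We may assume that $W\ne V$. A finite convex function that is constant on a line is constant on every parallel line [19, section 8], so $f$ is invariant under translations by $W-z$.

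For each unit vector $u\in V$ orthogonal to $W-z$, the function $t\mapsto f(z+tu)-f(z)$ is not identically zero, so its Taylor series at $0$ is nonzero. By compactness, there is a degree $q$ such that the Taylor polynomials $p_u$ of degree $q$ have coefficient vectors bounded away from zero. Equivalence of norms on polynomials yields $c_1>0$ such that $\max_{[0,t]}|p_u|\ge c_1t^q$ for all such $u$ and all $0\le t\le1$. Since $f(z+tu)$ is nondecreasing for $t\ge0$,

$$
f(z+tu)-f(z)\ge c_1t^q-O(t^{q+1})\qquad(t\downarrow0),
$$

uniformly in $u$. By monotonicity and translation invariance, there is $c_2>0$ such that

$$
(\forall x\in S_{j-1})\quad f(x)-v_j\ge c_2\operatorname{dist}(x,W)^q. \tag{7.1}
$$

Finally, $S_j$ is the ball in $W$ with center $w=P_W0$ and radius $\rho'=(\rho^2-\|w\|^2)^{1/2}$. Let $x\in S_{j-1}$ and $\delta=\operatorname{dist}(x,W)\le2\rho$. Then

$$
\|P_Wx-w\|^2\le(\rho+\delta)^2-\|w\|^2\le\rho'^2+4\rho\delta.
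$$

Hence $\operatorname{dist}(x,S_j)\le\delta+2\sqrt{\rho\delta}\le4\sqrt{\rho\delta}$. Together with (7.1), this gives (1.2) with exponent $2q$. ∎
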